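# Counting Gaussian Clusters when the Noise Covariance Is Known Only through Preliminary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CENTREx algorithms for sensor networks dispense with the number of clusters by assuming a known noise covariance. We study how far this assumption can be relaxed when the covariance is unstructured and is observed only through $n$ noise-only measurements. The compressed dimension $m$ tends to infinity and $n/m\to\kappa<\infty$. The clusters are Gaussian, with proportions at least $\alpha$ and Mahalanobis distances between constants $\Delta$ and $\Delta'$.

Let $t^*$ be the least $t\ge2$ such that the Gaussian $t$-designs with weights at least $\alpha$ have squared minimum distance bounded strictly below $\Delta^2(\sqrt\kappa-1)$. We give a polynomial-time algorithm that finds the number of clusters, the centroids and the covariance from $m^{t^*/2+\varepsilon}$ data. Outside finitely many critical values of $\kappa$, and for $\Delta'$ large enough, we prove that $m^{t^*/2-\varepsilon}$ data do not suffice for statistical-query protocols or for low-degree statistics. For two balanced clusters, the exponent drops from $2$ to $1$ at $n=(1+4/\Delta^2)^2m$. Up to $n=m$, the preliminary measurements leave the exponent unchanged.

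## I. Introduction

A sensor network that clusters its measurements rarely knows how many clusters to expect. Dupraz, Pastor and Socheleau [1] address this difficulty for compressed Gaussian data by exchanging one assumption for another. Their algorithms, CENTREx and DeCENTREx, do not need the number $K$ of clusters, but they need the noise covariance, which may be non-diagonal. Their fixed-point analysis is extended to heteroscedastic data in [2]. The exchange is justified in [1] on the grounds that the covariance can be learned, from preliminary measurements or from the data themselves.

In this paper, we quantify how these two resources trade against each other. In dimension $m$, a number $n\gg m$ of noise-only measurements determines the covariance. In adaptive detection, $n\approx2m$ is already considered adequate [3]. We ask how many data $N$ are needed to count the clusters when $n/m$ tends to a finite limit $\kappa$.

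Earlier work covers the two extremes. With a known covariance, spectral projection [4] makes the number of data essentially linear in $m$; see [5] for the estimation of $K$. With no information on the covariance, statistical rates are studied in [6], and computation becomes an obstacle [7]. For two clusters, low-degree methods need about $m^2$ data [8]. For well-separated clusters with proportions at least $\alpha$, the algorithm of [10], which builds on [9], uses $m^{O(\log(1/\alpha))}$ data. A statistical-query lower bound of the same form is proved in [11].

The closest result is that of Diakonikolas, Kane, Pittas and Zarifis [12]. They assume a known upper bound on the covariance and a separation $K^{\epsilon}$, and they prove a lower bound $m^{\Omega(1/\epsilon)}$. The algorithms considered in [7]–[12] receive no noise-only measurements, and the general exponents in [9]–[12] are determined only up to constant factors.

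We show that $\kappa$ and the separation $\Delta$ act through the single number
$$\Gamma=\Delta^2(\sqrt\kappa-1).$$
The exponent of $m$ in the number of data is a step function of $\Gamma$, and its steps are the values of a packing problem for Gaussian designs. For example, suppose that all proportions are at least $1/L$, with $L\ge4$ even. The exponent is then

- $1$ if $\kappa>(1+2L/\Delta^2)^2$,
- $3/2$ if $(1+L/\Delta^2)^2<\kappa<(1+2L/\Delta^2)^2$,
- at least $2$ if $\kappa<(1+L/\Delta^2)^2$.

To our knowledge, this trade-off has not been determined before.

The word "exponent" refers to two bounds. The upper bound is a polynomial-time algorithm, valid for fixed $\alpha$ and bounded distances between centroids. The lower bound holds in two standard restricted models of computation, one of which idealizes the exchange of partial sums in [1]. It is not a lower bound against all polynomial-time algorithms.

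Section II introduces the model. Section III proves the lower bound. We use the hidden-subspace instances of [7], [12], and show that they remain hard when the noise-only measurements are revealed in full, up to the spectral threshold of [13]. Section IV shows that these instances are the only obstruction: whenever our algorithm cannot make progress, some of the centroids form a hard design. Section V makes the thresholds explicit.

## II. Signal model and notation

In this section, we describe the observations, the packing problem and the models of computation. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_S$ for the orthogonal projector on $S$. The Mahalanobis norm is $\nu_C(x)=(x^TC^{-1}x)^{1/2}$. The letter $c$ denotes constants that do not depend on $m$ and may change from line to line.

### A. Signal model

As in [1], measurements with noise covariance $\Sigma$ are compressed by a full-rank sensing matrix $A\in\mathbb R^{m\times d}$, with $m\le d$. We set $C=A\Sigma A^T$ and observe independent vectors
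$$Z_1,\dots,Z_N\sim\sum_{k=1}^K\alpha_k\,\mathcal N(\phi_k,C),\qquad X_1,\dots,X_n\sim\mathcal N(0,C).$$
The $Z_i$ are the *data*, and $X=(X_1,\dots,X_n)$ are the *preliminary measurements*. The parameters $K,\alpha_k,\phi_k,C$ are unknown. Any centroids $\phi_k$ and any $C\succ0$ can occur whatever $A$ is, so the results apply to every such sensing matrix.

For $0<\alpha\le1/2$ and $0<\Delta\le\Delta'$, let $\mathcal M(\alpha,\Delta,\Delta')$ be the class of instances such that
$$\alpha_k\ge\alpha,\qquad \Delta\le\nu_C(\phi_k-\phi_l)\le\Delta'\quad(k\ne l).$$
Thus $1\le K\le L:=\lfloor1/\alpha\rfloor$. Unless stated otherwise, $\alpha,\Delta,\Delta'$ are fixed, $m\to\infty$, and $n/m\to\kappa\in[0,\infty)$.

### B. Gaussian designs

For $t\ge2$, a *$t$-design* is a finitely supported distribution on some $\mathbb R^q$, $q\ge1$, whose moments of degree at most $t$ are those of $\mathcal N(0,I_q)$. Its *gap* is the smallest squared distance between two atoms.

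Let $g_t(\alpha)$ be the supremum of the gaps of the $t$-designs whose weights are all at least $\alpha$. We set $g_t(\alpha)=-\infty$ if there is no such design. This sequence is non-increasing in $t$, and it equals $-\infty$ for large $t$ (Section V). We define
$$t^*=\min\{t\ge2:\ g_t(\alpha)<\Gamma\}.\tag{1}$$

### C. Models of computation

An *averaging protocol* knows $X$ exactly and has unlimited computing power and randomness. It accesses the data through adaptive queries $h:\mathbb R^m\to[0,1]$. An admissible answer is any number within $\max\{1/N,\sqrt{a(1-a)/N}\}$ of $a=\mathbb E\,h(Z)$. This is the statistical-query model of [15], with side information. It idealizes a network that exchanges sums over $N$ data, as in DeCENTREx or decentralized K-means, but it allows worst-case errors of the size of the sampling error.

A *statistic of degree $D$* is a sum of square-integrable terms, each depending on $X$ and on at most $D$ of the data; compare [16]. This covers polynomials of degree $D$ in any number of exact sums $\sum_ih(X,Z_i)$ with $h$ bounded. A statistic $f$ *separates* two laws $\mathbb P$ and $\mathbb Q$ if its standard deviation under each law is $o(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|)$.

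These models leave out some efficient methods, such as lattice reduction for nearly noiseless mixtures [17].

## III. Lower bound

In this section, we show that any design with gap larger than $\Gamma$ yields clusters that the preliminary measurements do not reveal. Let $\mathbb Q$ be the law of the observations when $K=1$, $\phi_1=0$ and $C=I$.

**Proposition 1.** *Let $t\ge2$, $\Gamma<g_t(\alpha)$ and $0<\varepsilon<1$. Suppose that $N\le m^{(t+1)/2-\varepsilon}$, and set $D=m^{\varepsilon/(t+1)}$. There exist $\Delta'$ and a random instance in $\mathcal M(\alpha,\Delta,\Delta')$ with $K\ge2$, whose joint law $\mathbb P$ with the observations has the following properties.*

*(i) For every averaging protocol with at most $e^D$ queries, there are admissible answers for which its estimate $\widehat K$ satisfies*
$$\liminf_{m\to\infty}\big[\mathbb Q(\widehat K\ne1)+\mathbb P(\widehat K=1)\big]>0.$$
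*Under $\mathbb P$, any classifier with $L$ labels that the protocol outputs has accuracy at most $\max_k\alpha_k+o(1)$ in probability, whatever the relabeling.*

*(ii) No statistic of degree at most $D$ separates $\mathbb P$ and $\mathbb Q$.*

*If $\kappa<1$, these conclusions also hold when $\Delta$ grows arbitrarily with $m$, with $\Delta'/\Delta$ constant.*

*Proof.* Take a $t$-design $(\alpha_k,x_k)$ in $\mathbb R^q$ with weights at least $\alpha$ and gap $g>\Gamma$. Set $\beta=\Delta^2/(\Delta^2+g)$. Let $U$ be a uniformly distributed $m\times q$ matrix with orthonormal columns, and define
$$\phi_k=\sqrt\beta\,Ux_k,\qquad C_U=I-\beta UU^T.$$
Then $\nu^2_{C_U}(\phi_k-\phi_l)=\Delta^2\|x_k-x_l\|^2/g$, so the instance lies in the class for a suitable $\Delta'$. The inequality $g>\Gamma$ is equivalent to $\beta\sqrt\kappa<1$. Hence $\limsup\beta^2n/m<1$. If $\kappa<1$, this holds for every sequence $\Delta$.

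Let $\rho_U(X)$ be the likelihood ratio of $X$, and $1+\xi_U(Z)$ that of one datum, with respect to $\mathbb Q$. Inner products between such functions are taken in $L^2(\mathbb Q)$. Put $r=t+1$. For an independent copy $U'$ of $U$, Lemma 1 of Appendix A gives
$$\mathbb E_{U,U'}\big[\langle\rho_U,\rho_{U'}\rangle\,|\langle\xi_U,\xi_{U'}\rangle|^p\big]\le c\,(cp/m)^{pr/2},\qquad 0\le p\le\sqrt m.\tag{2}$$

*Proof of (ii).* The likelihood ratio of all the observations is the orthogonal sum, over $J\subset\{1,\dots,N\}$, of the terms $\mathbb E_U[\rho_U(X)\prod_{i\in J}\xi_U(Z_i)]$. The terms with $|J|>D$ are orthogonal to every statistic $f$ of degree at most $D$. By (2), the other terms have total squared norm at most
$$c\sum_{p\le D}\big(N(cD/m)^{r/2}\big)^p\le c\sum_{p\ge0}(cm^{-\varepsilon/2})^p=O(1).$$
The Cauchy–Schwarz inequality gives $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le c\,(\operatorname{Var}_{\mathbb Q}f)^{1/2}$.

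*Proof of (i).* Let $u$ be a function of one datum with $L^2(\mathbb Q)$ norm at most $1$, chosen in any way from $X$. For even $p$, the Cauchy–Schwarz inequality and (2) give
$$\mathbb E_{\mathbb P}\langle\xi_U,u\rangle^p=\mathbb E_{X\sim\mathbb Q}\big\langle\mathbb E_U[\rho_U(X)\,\xi_U^{\otimes p}],\,u^{\otimes p}\big\rangle\le c\,(cp/m)^{pr/4}.\tag{3}$$
Take $p\in[D,D+2]$. By Markov's inequality,
$$\mathbb P\big(|\langle\xi_U,u\rangle|\ge(2N)^{-1/2}\big)\le c\,(cm^{-\varepsilon/4})^p=o(e^{-D}).\tag{4}$$

Consider the reference run in which each query $h$ receives the answer $a_0=\mathbb E_{\mathbb Q}h(Z)$. Its queries depend only on $X$ and on the internal randomness of the protocol.

Suppose that $a_0$ is not admissible when the true mean is $a$. Then $0<a_0<1$, and
$$a_0(1-a_0)\le a(1-a)+|a-a_0|\le2N(a-a_0)^2.$$
This is the event in (4) for $u=(h-a_0)/\sqrt{a_0(1-a_0)}$. By a union bound, the whole reference run is admissible with $\mathbb P$-probability $1-o(1)$. We answer $a_0$ whenever it is admissible, so it suffices to study the reference run.

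Its output $\widehat K_0$ depends on the observations only through $X$. By (2) with $p=0$,
$$\mathbb P(\widehat K_0\ne1)\le c\,\mathbb Q(\widehat K_0\ne1)^{1/2}.$$
This proves the first claim.

Now let $\psi$ be the classifier of the reference run. Lemma 1 also applies, with $r=1$, to the point mass at $x_k$. Use (3) in that case, with $p=2$ and $u=\mathbf 1\{\psi=j\}$. The probability that cluster $k$ receives label $j$ differs by $o(1)$, in probability, from the $\mathcal N(0,I)$-measure of $\{\psi=j\}$. The latter does not depend on $k$, which proves the second claim. ∎

The last assertion of Proposition 1 concerns the regime of growing separation studied in [1]. With $\kappa<1$, no amount of Mahalanobis separation removes the obstruction in these two models.

## IV. Clustering algorithm

In this section, we recover the span of the centroids step by step. The preliminary measurements supply the first directions. We then reweight the data exponentially along the directions already found, which changes the proportions of the clusters but not their covariance.

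Derivatives of the cumulant generating function away from the origin are used in [18]. Growing a subspace with spectral U-statistics is done for multi-index models in [19].

### A. Tilted cumulants

Let $\lambda(v)=\log\sum_k\alpha_ke^{\langle v,\phi_k\rangle}$, and let $B=\nabla^2\lambda(0)$ be the covariance of the centroids. Define
$$\Lambda_2(v)=\nabla^2\lambda(v)-B,\qquad\Lambda_j(v)=\nabla^j\lambda(v)\quad(j\ge3).$$
We view a tensor of order $j$ as an $m\times m^{j-1}$ matrix.

From independent data, form
$$H_j(v)=\frac1j\,e^{\langle v,Z_1+\dots+Z_j\rangle}\operatorname{Re}\big(\Xi_j^{\otimes j}\big),$$
where $\Xi_2=Z_1-Z_2+\mathrm i(Z_3-Z_4)$ and $\Xi_j=\sum_{l=1}^je^{2\pi\mathrm il/j}Z_l$ for $j\ge3$. With $M(v)=\exp(v^TCv/2+\lambda(v))$, we have
$$\mathbb E\,H_j(v)=M(v)^j\Lambda_j(v).\tag{5}$$

Indeed, reweighting by $e^{\langle v,Z\rangle}/M(v)$ gives a mixture with covariance $C$, centroids $\phi_k+Cv$ and proportions $\alpha_ke^{\langle v,\phi_k\rangle-\lambda(v)}$. For $j\ge3$, the roots of unity cancel all cumulants of $\Xi_j$ of order less than $j$. Its $j$th moment thus equals its $j$th cumulant, $j\nabla^j\lambda(v)$. This is Good's formula [20]. For $j=2$, the second moment is $2(C+\nabla^2\lambda(v))-2(C+B)$.

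For a finite list $\mathcal V$ of vectors, let $\mathcal G(\mathcal V)$ be the grid of their linear combinations with coefficients in $\{0,\dots,L^t-1\}$. The grid of the empty list is $\{0\}$.

### B. Algorithm description

The data are divided into a fixed number of equal batches. Each empirical average uses a new batch.

1. *Whitening.* Compute the sample mean $\widehat\mu$ and sample covariance $\widehat T$ of one batch. Replace every $Z_i$ by $\widehat T^{-1/2}(Z_i-\widehat\mu)$ and every $X_i$ by $\widehat T^{-1/2}X_i$.
2. *Initialization.* Let $\mathcal V_0$ consist of orthonormal eigenvectors for the $L$ smallest eigenvalues of $W=\frac1n\sum_iX_iX_i^T$. If $n\le m$, let $\mathcal V_0$ be empty.
3. *Growth.* For $s=1,\dots,L$, and for each $v\in\mathcal G(\mathcal V_{s-1})$ and $2\le j\le t$, compute two independent empirical means $\widehat H,\widehat H'$ of $H_j(v)$. Let $\widehat F_s$ be the symmetric part of $\sum_{v,j}\widehat H\widehat H'^T$. Append its $L$ leading orthonormal eigenvectors to $\mathcal V_{s-1}$ to obtain $\mathcal V_s$.
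4. *Estimation.* Project a last batch on the $L$ eigenvectors obtained from $\widehat F_L$. Fit a mixture in $\mathbb R^L$ by minimum distance, as specified in the proof of Proposition 3.

### C. Analysis

We first show that, with exact cumulants, the growth step can stall only at a design. Consider centered centroids such that
$$\alpha_k\ge\alpha,\qquad B\prec I,\qquad\nu_{I-B}(\phi_k-\phi_l)\ge\Delta\quad(k\neq l).\tag{6}$$
Let $E$ be their span. Let $E_+$ be spanned by the eigenvectors of $B$ whose eigenvalue $\beta$ satisfies $\beta\sqrt\kappa>1$.

**Proposition 2.** *Assume (6) and $\Gamma>g_t(\alpha)$. Let $\mathcal V$ be a finite list such that $S=P_E\operatorname{span}\mathcal V$ contains $E_+$. Let $\mathcal R\subset E$ be the sum of the column spaces of $\Lambda_j(v)$ over $v\in\mathcal G(\mathcal V)$ and $2\le j\le t$. If $S=E$, then $\mathcal R=E$. If $S\ne E$, then $\mathcal R\not\subset S$.*

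*Proof.* Let $u\perp\mathcal R$. Each entry of $e^{j\lambda(v)}u^T\Lambda_j(v)$ is a linear combination of at most $L^t$ functions $e^{\langle v,\phi_{k_1}+\dots+\phi_{k_j}\rangle}$. A nonzero real exponential sum in one variable with at most $L^t$ terms has fewer than $L^t$ zeros. We apply this to each coordinate of the grid in turn. Since $\lambda(v)$ depends only on $P_Ev$, we obtain
$$u^T\Lambda_j(v)=0\qquad\text{for all }v\in S,\ 2\le j\le t.\tag{7}$$

Choose $v_0\in S$ such that $\langle v_0,\cdot\rangle$ is injective on the set $\{P_S\phi_k\}$. Take $v=\tau v_0$ and let $\tau\to\infty$. The reweighted distribution of the centroids converges to a distribution $\pi$, namely the original one conditioned on the maximizers of $\langle v_0,\phi_k\rangle$. The atoms of $\pi$ have weights at least $\alpha$, and they share the same projection on $S$.

By (7), the covariance $B_\pi$ of $\pi$ satisfies $B_\pi u=Bu$. Moreover, the cumulants of $\pi$ of orders $3$ to $t$ vanish when contracted with $u$.

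If $S=E$, then $\pi$ is a point mass. Thus $Bu=0$, that is, $u\perp E$. This proves that $\mathcal R=E$.

Suppose now that $\mathcal R\subset S\ne E$. The foregoing applies to every $u$ in $S'=E\cap S^\perp\neq\{0\}$. The distribution $\pi$ is carried by a translate of $S'$. Its covariance there is the compression $B'$ of $B$ to $S'$, which is positive definite, and its cumulants of orders $3$ to $t$ vanish. After centering and multiplication by $B'^{-1/2}$, it is therefore a $t$-design with weights at least $\alpha$.

If $\kappa\le1$, this contradicts $g_t(\alpha)<\Gamma\le0$. If $\kappa>1$, we use $S'\perp E_+$. A difference $x$ of two distinct atoms of $\pi$ lies in $S'$, so
$$\Delta^2\le x^T(I-B)^{-1}x\le\frac{\|x\|^2}{1-\kappa^{-1/2}},\qquad x^TB'^{-1}x\ge\sqrt\kappa\,\|x\|^2.$$
The design thus has gap at least $\Delta^2(\sqrt\kappa-1)=\Gamma$, again a contradiction. ∎

**Proposition 3.** *Let $t\ge2$, $\Gamma>g_t(\alpha)$, $0<\varepsilon<1$ and $N=\lceil m^{t/2+\varepsilon}\rceil$. Given $\alpha,\Delta,\Delta'$ and $t$, the algorithm uses $m^{O(t)}$ real-number operations, with constants depending on these parameters. Uniformly over $\mathcal M(\alpha,\Delta,\Delta')$, it returns $\widehat K=K$ with probability tending to $1$. Up to relabeling, its estimates also satisfy*
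$$\max_k\nu_C(\widehat\phi_k-\phi_k)\to0,\qquad\|C^{-1/2}\widehat CC^{-1/2}-I\|\to0\qquad\text{in probability}.$$

*Proof. Whitening.* The class and both errors are affine invariant. In isotropic position, the centroids have norm at most $\alpha^{-1/2}$ and $C\preceq I$, so the data are uniformly sub-Gaussian. Since $N/m\to\infty$, the sample mean and covariance are consistent in Euclidean and operator norm [21, Sec. 4.7].

Conditioning on the first batch, it suffices to treat an arbitrary deterministic sequence of instances with $\sum_k\alpha_k\phi_k\to0$ and $\|C+B-I\|\to0$. It also suffices to find, within each subsequence, a further subsequence along which the conclusion holds.

Choose orthonormal coordinates in which all centroids lie in $\mathbb R^L\subset\mathbb R^m$. Pass to a subsequence along which $K$ is constant and the $\alpha_k,\phi_k$ converge. Since $B\preceq\Delta'^2C$, we have
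$$C\succeq\frac{1-o(1)}{1+\Delta'^2}\,I.\tag{8}$$
The limit configuration therefore satisfies (6). From now on, $E$ and $E_+$ refer to this configuration.

*Growth.* The grids contain a bounded number of vectors of bounded norm. We apply (5) and Lemma 2 of Appendix B conditionally on the earlier steps. This gives $\|\widehat F_s-F_s\|\to0$ in probability, where
$$F_s=\sum_{v\in\mathcal G(\mathcal V_{s-1})}\ \sum_{j=2}^tM(v)^{2j}\Lambda_j(v)\Lambda_j(v)^T.$$
Pass to a subsequence along which these convergences are almost sure. If $\kappa>1$, arrange also that almost surely, for every rational $\eta>0$, the event of Lemma 3 of Appendix C holds eventually.

Fix an outcome in this almost sure event. Every subsequence has a further subsequence along which the projections on $\mathbb R^L$ of all listed vectors converge, and the numbers $M(v)$ converge to positive limits. Let $S_s$ and $\mathcal R_s$ be the spaces of Proposition 2 for the limit of $\mathcal V_s$.

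We have $S_0\supset E_+$. For $\kappa>1$, Lemma 3 shows that every vector of $E$ orthogonal to $S_0$ is orthogonal to $E_+$. For $\kappa\le1$, we have $E_+=\{0\}$.

The matrix $F_s$ converges to a positive semidefinite matrix with range $\mathcal R_{s-1}$, of dimension less than $L$. Hence the distance from any vector of $\mathcal R_{s-1}$ to the span of the $L$ leading eigenvectors of $\widehat F_s$ tends to $0$. It follows that $S_s\supset S_{s-1}+\mathcal R_{s-1}$.

By Proposition 2, the spaces $S_s$ grow strictly until they reach $E$. Since $\dim E\le L-1$, we get $S_{L-1}=E$ and $\mathcal R_{L-1}=E$. The $m\times L$ matrix $V$ of the last eigenvectors therefore satisfies
$$\max_k\|VV^T\phi_k-\phi_k\|\to0.\tag{9}$$

*Estimation.* Let $\sigma^2=1/(2+2\Delta'^2)$. Let $\mathcal K$ be the set of Gaussian mixtures in $\mathbb R^L$ with

- proportions at least $\alpha$,
- centroids of norm at most $2\alpha^{-1/2}$, at Euclidean distances at least $\sigma\Delta$,
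- a common covariance between $\sigma^2I$ and $2I$.

This set is compact and does not depend on $m$. By (8) and (9), it eventually contains the law of $V^TZ$.

Finite Gaussian mixtures are identifiable [22]. The map from $\mathcal K$, modulo relabeling, to characteristic functions in $L^2(\mathcal N(0,I_L))$ is thus a continuous injection, and its inverse is uniformly continuous. The empirical characteristic function of the projected batch has mean squared error $O(1/N)$ in this space.

We select the closest element of a $(1/\log m)$-net of $\mathcal K$. The distances involved are explicit Gaussian integrals. This estimator is uniformly consistent, and it has the correct number of components with probability tending to $1$.

From its proportions $\widehat\alpha_k$ and centroids $\widehat y_k$, set $\widehat\phi_k=V\widehat y_k$ and $\widehat C=I-\sum_k\widehat\alpha_k\widehat\phi_k\widehat\phi_k^T$. Then undo the whitening. The conclusion follows from (8), (9) and $\|C+B-I\|\to0$. ∎

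The algorithm uses true empirical averages. We do not claim that it tolerates the worst-case answers of an averaging protocol.

For low-degree statistics, the detection bound is sharp within the model itself. Suppose that $\Gamma>g_t(\alpha)$, and take a fixed configuration satisfying (6), with $K\ge2$ and $C=I-B$, in any orientation.

- If $E_+\ne\{0\}$, thresholding the smallest eigenvalue of $W$ separates the instance from $\mathbb Q$, by (10) in Appendix C. This statistic has degree $0$.
- If $E_+=\{0\}$, Proposition 2 with an empty list gives $\Lambda_j(0)\ne0$ for some $3\le j\le t$. At $v=0$, the statistic $\operatorname{tr}(\widehat H\widehat H'^T)$ has degree $2j$. Its mean is $\|\Lambda_j(0)\|_F^2$, against $0$ under $\mathbb Q$. Its variance is $O(1/N+m^j/N^2)$ by the moment bound of Appendix B. It separates as soon as $N\gg m^{t/2}$.

## V. Explicit thresholds

In this section, we combine the two bounds and evaluate the exponent.

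**Corollary 1.** *Suppose that $\Gamma$ is none of the finitely many numbers $g_t(\alpha)$, and that $\Delta'$ is a large enough constant. For every $\varepsilon\in(0,1)$, the number of clusters can be estimated consistently in polynomial time from $m^{t^*/2+\varepsilon}$ data. With $m^{t^*/2-\varepsilon}$ data, the lower bounds of Proposition 1 hold if $t^*\ge3$, and no estimator at all is consistent if $t^*=2$.*

*Proof.* Apply Proposition 3 with $t=t^*$. If $t^*\ge3$, apply Proposition 1 with $t=t^*-1$.

The case $t^*=2$ is classical. Take $C=I$ and two equally likely centroids $\pm\Delta u/2$, with $u$ uniform on the sphere. The likelihood ratio with respect to $\mathbb Q$ has second moment
$$\mathbb E\cosh^N(\Delta^2\langle u,u'\rangle/4)\le\mathbb E\exp(N\Delta^4\langle u,u'\rangle^2/32),$$
which tends to $1$ when $N=o(m)$. ∎

**Proposition 4.** *Let $\ell=\ln(1/\alpha)$ and $y=\ln(2+\max(\Gamma,0)/\ell)$.*

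*(i) $g_2(\alpha)\le2/\alpha$, with equality if $1/\alpha$ is an integer.*

*(ii) $4\le g_3(\alpha)\le\max(4,1/\alpha)$, with equality on the right if $1/\alpha$ is an even integer.*

*(iii) $g_{2s}(\alpha)\le4s\,\alpha^{-1/s}$ for all $s\ge1$, and $g_{4\lceil\ell\rceil}(\alpha)=-\infty$. Also, $g_4(\alpha)=-\infty$ for $\alpha\ge1/3$.*

*(iv) The ratio $t^*/(1+\ell/y)$ lies between two positive absolute constants.*

*Proof of (i).* Consider a design with $K$ atoms in $\mathbb R^q$ and gap $g$. Two independent draws satisfy
$$2q=\mathbb E\|x-x'\|^2\ge g\sum_k\alpha_k(1-\alpha_k)\ge g(K-1)\alpha.$$
Since $K\ge q+1$, we get $g\le2/\alpha$. The regular simplex with $1/\alpha$ vertices attains this value.

*Proof of (ii).* The cross-polytope $\{\pm\sqrt q\,e_i\}$ is a 3-design with weights $1/(2q)$. Its gap is $4$ for $q=1$ and $2q$ for $q\ge2$. This gives the lower bounds.

If $K\ge2q+1$, the inequality in (i) gives $g\le1/\alpha$. The case $K\le2q$ is the extremal case of Möller's bound [23], which we treat directly.

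Let $\mathcal L$ be the $q$-dimensional space of linear forms, inside the $L^2$ space of the design. Let $f\in\mathcal L$ vanish at no nonzero atom. The space $f\mathcal L$ has dimension $q$, and it is orthogonal to $\mathcal L$ because third moments vanish. Hence $K=2q$ and $f\mathcal L=\mathcal L^\perp$, which contains the constants. Thus no atom is $0$, and $1/f\in\mathcal L$. Taking means gives $\sum_k\alpha_k/f(x_k)=0$.

No atom can be alone on its line through the origin, since $f$ could then approach a form that vanishes only at that atom. The atoms therefore lie in pairs on $q$ independent lines. The covariance is $I$, so these lines are orthogonal. The first and third moments force each pair to be symmetric, with equal weights and squared norm at most $1/(2\alpha)$. The gap is at most $1/\alpha$ if $q\ge2$, and it is $4$ if $q=1$.

*Proof of (iii).* Let $a$ be the projection of a $2s$-design on a unit vector. Each of its values satisfies $\alpha a^{2s}\le(2s-1)!!\le s^s$. Projecting on the direction of the difference of two atoms gives the first bound.

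For $s=\lceil\ell\rceil$, we get $a^2\le es$. A $4s$-design would then give $4s-1=\mathbb Ea^{4s}/\mathbb Ea^{4s-2}\le es$, which is false. If $\alpha\ge1/3$, then $\mathbb Ea^4\le\max a^2<1/\alpha\le3$, so there is no 4-design.

*Proof of (iv).* For $y\le5$, the upper bound follows from $t^*\le4\lceil\ell\rceil$. For $y>5$, take $s=\lceil2\ell/y\rceil\le2\ell$. Then
$$g_{2s}(\alpha)\le8\ell e^{y/2}<\ell(e^y-2)=\Gamma,$$
so $t^*\le2s$.

For the lower bound, let $t=\lfloor\eta\ell/y\rfloor$, where $\eta$ is a small absolute constant. We may assume that $t\ge2$, which makes $\ell$ large. With $c_0$ as in Lemma 4 of Appendix D, set
$$K=\lfloor e^\ell/2\rfloor\ge e^{\ell/2},\qquad q=\lceil c_0\ell e^y\rceil>\Gamma.$$
Then $q\ge c_0\ln K$. Using $\binom{q+t}t\le(e(q+t)/t)^t$ and $y\ge\ln2$, we also find
$$\ln\Big[c_0^t\binom{q+t}t\Big]\le\frac{\eta\ell}y\Big(2y+\ln\frac{8ec_0^2}\eta\Big)\le\frac\ell2.$$
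Lemma 4 gives $g_t(\alpha)\ge q>\Gamma$, so $t^*>t$. ∎

The table lists the resulting exponents, in the sense of Corollary 1.

| Smallest proportion | $t^*/2=1$ | $t^*/2=3/2$ | $t^*/2=2$ |
|---|---|---|---|
| $1/2$ | $\Gamma>4$ | never | $\Gamma<4$ |
| $1/3$ | $\Gamma>6$ | $4<\Gamma<6$ | $\Gamma<4$ |
| $1/L$, $L\ge4$ even | $\Gamma>2L$ | $L<\Gamma<2L$ | at least for $8\sqrt L<\Gamma<L$ |

Two further consequences follow. First, gaps are positive, so (1) gives the same exponent for all $\kappa\le1$. Second, by (iv), the exponent stays bounded as $L$ grows if and only if $\Delta^2(\sqrt\kappa-1)$ grows at least as a positive power of $L$.

## VI. Conclusion & perspectives

We have quantified how far the known covariance of [1] can be replaced by preliminary measurements. For fixed cluster parameters and an unstructured covariance, a nearly linear number of data suffices once $n/m$ exceeds $(1+2/(\alpha\Delta^2))^2$. In the two restricted models, this constant cannot be lowered when $1/\alpha$ is an integer. Below it, the exponent rises in steps located at the optimal gaps of Gaussian designs.

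Several questions remain open. The algorithm needs a bound on the distances between centroids, and its constants grow very quickly with $1/\alpha$. We have not computed $g_t(\alpha)$ in general for $t\ge4$, nor treated the critical values $\Gamma=g_t(\alpha)$. Finally, the lower bounds do not apply when the covariance has a known structure, such as $\Sigma=\sigma^2I$.

## Appendix A

The following lemma combines the Hermite correlation bound used in [7], [12] with the second-moment computation for spiked covariances [14].

**Lemma 1.** *Let $\mu$ be a fixed, finitely supported distribution on $\mathbb R^q$ whose moments of degree less than $r$ are those of $\mathcal N(0,I_q)$, where $r\ge1$. Let $\beta=\beta(m)\in(0,1)$ satisfy $\limsup\beta^2n/m<1$. Let $1+\xi_U$ be the density of $\int\mathcal N(\sqrt\beta Ux,C_U)\,d\mu(x)$ with respect to $\mathcal N(0,I)$. Then (2) holds for large $m$, with the convention $0^0=1$.*

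*Proof.* Put $R=U^TU'$ and $\delta=\det(I-RR^T)$. For $m\ge2q$, the density of $R$ on $\{\|R\|<1\}$ is proportional to $\delta^{(m-2q-1)/2}$ [24, Ch. 7]. The normalizing factor is at most $cm^{q^2/2}$, as one sees by integrating over $\|R\|_F\le m^{-1/2}$.

A Gaussian integral and the inequality $1-\beta^2x\ge(1-x)^{\beta^2}$ on $[0,1]$ give
$$\langle\rho_U,\rho_{U'}\rangle=\det(I-\beta^2RR^T)^{-n/2}\le\delta^{-\beta^2n/2}.$$

Next, write $\xi_U(z)=f(U^Tz)$. The coefficient of $f$ on the normalized Hermite polynomial $h_a$, $a\ne0$, is $\beta^{|a|/2}\int h_a\,d\mu$. It vanishes for $|a|<r$. It is bounded uniformly in $a$ and $\beta$, by Cramér's inequality $|h_a(x)|\le1.09^qe^{\|x\|^2/4}$.

The degree-$j$ parts of $\xi_U$ and $\xi_{U'}$ have inner product $\langle T_j,R^{\otimes j}T_j\rangle$, where $\|T_j\|_F^2$ is the sum of the squared coefficients of degree $j$. Since $\delta\le2(1-\|R\|)$,
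$$|\langle\xi_U,\xi_{U'}\rangle|\le c\sum_{j\ge r}\binom{j+q-1}{q-1}\|R\|^j\le\frac{c\|R\|^r}{(1-\|R\|)^q}\le c\|R\|^r\delta^{-q}.$$

The total exponent of $\delta$ in (2) is $(m-2q-1-\beta^2n)/2-qp$. For large $m$, it exceeds $\eta m$ for some fixed $\eta>0$. As $\delta\le e^{-\|R\|_F^2}$, the left-hand side of (2) is at most
$$c^{p+1}m^{q^2/2}\int_{\mathbb R^{q\times q}}\|R\|_F^{pr}e^{-\eta m\|R\|_F^2}\,dR\le c\,(cp/m)^{pr/2}.\qquad∎$$

## Appendix B

**Lemma 2.** *Suppose that $\|C\|$, $\|v\|$ and the $\|\phi_k\|$ are bounded. Let $\overline H=\mathbb EH_j(v)$. Let $\widehat H,\widehat H'$ be independent means of $N'$ independent copies of $H_j(v)$, where $m^{j/2+\varepsilon}/c\le N'\le m^c$. Then*
$$\mathbb E\big\|\widehat H\widehat H'^T-\overline H\,\overline H^T\big\|\le cm^{-\varepsilon/4}.$$

*Proof.* We first prove the moment bound
$$\|\langle\Theta,H_j(v)\rangle\|_{L^p}\le c_p\|\Theta\|_F\qquad\text{for all tensors }\Theta\text{ and all }p\ge2.$$
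The $p$th power of the exponential factor reweights the data by $pv$, at the cost of the bounded factor $M(pv)^j$. Given the labels, $\Xi_j=a+G$, where $a$ is bounded and $G$ is a centered complex Gaussian vector with $\mathbb EGG^T=0$ and $\|\mathbb EGG^*\|\le c$.

Wick's formula gives $\mathbb E|\langle\Theta',G^{\otimes l}\rangle|^2\le l!\,c^l\|\Theta'\|_F^2$ for any tensor $\Theta'$ of order $l$. Expanding $(a+G)^{\otimes j}$ bounds the second moment. Gaussian hypercontractivity then bounds the $p$th moment. In particular, $\|\overline H\|_F\le c$.

We now use the following inequality [25, Theorem I]. For independent centered $d_1\times d_2$ matrices $Y_i$, and $b=4+8\lceil\ln(d_1+d_2)\rceil$,
$$\mathbb E\Big\|\sum_i Y_i\Big\|\le\sqrt b\,\max\Big(\Big\|\sum_i\mathbb EY_iY_i^T\Big\|,\Big\|\sum_i\mathbb EY_i^TY_i\Big\|\Big)^{1/2}+b\,\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$

Let $Y=(H_j(v)-\overline H)Q$, where $Q$ is a fixed matrix with at most $m^{j-1}$ columns. The moment bound gives
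$$\|\mathbb EYY^T\|\le c\|Q\|_F^2,\qquad\|\mathbb EY^TY\|\le cm\|Q\|^2,\qquad\big\|\|Y\|_F\big\|_{L^p}\le c_p\sqrt m\|Q\|_F.$$
The maximum over $N'$ copies costs a factor $N'^{1/p}$. We take $p$ large and use $N'\ge m$. For large $m$,
$$\mathbb E\|(\widehat H-\overline H)Q\|\le m^{\varepsilon/4}N'^{-1/2}\big(\|Q\|_F+\sqrt m\|Q\|\big).$$

With $Q=I$, this yields $\mathbb E\|\widehat H'\|\le c+2m^{\varepsilon/4}(m^{j-1}/N')^{1/2}$. If $Q$ has $m$ columns, the right-hand side is at most $2m^{\varepsilon/4}(m/N')^{1/2}\|Q\|$. Apply this to both terms of
$$\widehat H\widehat H'^T-\overline H\,\overline H^T=(\widehat H-\overline H)\widehat H'^T+\overline H(\widehat H'-\overline H)^T,$$
conditioning on $\widehat H'$ in the first. The expected norm is at most
$$cm^{\varepsilon/4}(m/N')^{1/2}+cm^{\varepsilon/2}m^{j/2}/N'\le cm^{-\varepsilon/4}.\qquad∎$$

## Appendix C

**Lemma 3.** *Let $\kappa>1$. Let $B$ be a fixed matrix supported on $\mathbb R^L$, with $0\preceq B\prec I$ and range $E$. Suppose that $\|C-(I-B)\|\to0$. For every $\eta>0$, there is $\eta'>0$ such that the following holds with probability tending to $1$. Every unit vector $u\in E$ with $\|P_{E_+}u\|\ge\eta$ has a projection of norm at least $\eta'$ on $\operatorname{span}\mathcal V_0$.*

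*Proof.* Write $\beta_i(\cdot)$ for eigenvalues in decreasing order and $w_i(\cdot)$ for eigenvalues in increasing order. For $C=I-B$, Theorem 1.1 of [13] gives, for $i\le L$,
$$w_i(W)\to\zeta(\beta_i(B)),\qquad\zeta(\beta)=\begin{cases}(1-\beta)\big(1-\frac1{\kappa\beta}\big),&\beta>\kappa^{-1/2},\\[2pt](1-\kappa^{-1/2})^2,&\beta\le\kappa^{-1/2}.\end{cases}\tag{10}$$
An $o(1)$ change in $C$ changes $W$ by $o(1)$ in operator norm, so (10) holds in probability here. The function $\zeta$ is continuous and non-increasing, and it is strictly decreasing beyond $\kappa^{-1/2}$.

Let $W_u$ and $B_u$ be the compressions of $W$ and $B$ to $u^\perp$. Since $W_u$ is itself a sample covariance, (10) applies to $(W_u,B_u)$. The convergence is uniform over unit vectors $u\in E$, because $E$ is finite-dimensional and $\|W\|\le c$ with probability tending to $1$.

Let $p=\dim E_+$. By interlacing, each term of
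$$\sum_{i\le p}\big[\zeta(\beta_i(B_u))-\zeta(\beta_i(B))\big]$$
is non-negative. If the sum is zero, then $B_u$ and $B$ have the same $p$ largest eigenvalues. Since $\beta_p(B)>\beta_{p+1}(B)$, the equality case of Ky Fan's principle forces $E_+\subset u^\perp$. By compactness, the sum is bounded below by a positive constant when $\|P_{E_+}u\|\ge\eta$.

On the other hand, suppose that the projection of $u$ on $\operatorname{span}\mathcal V_0$ has norm less than $\eta'$. Projecting the lowest eigenvectors of $W$ on $u^\perp$ and applying the Courant–Fischer formula gives $w_i(W_u)\le w_i(W)+c\eta'$ for $i\le p$. For small $\eta'$, this contradicts the previous bound. ∎

## Appendix D

Reweighting random points to match moments is the method of [12]; see also [26]. We include the quantitative form that we need.

**Lemma 4.** *There is an absolute constant $c_0\ge1$ with the following property. If $K\ge c_0^t\binom{q+t}t$ and $q\ge c_0\ln K$, then there is a $t$-design in $\mathbb R^q$ with weights at least $1/(2K)$ and gap at least $q$.*

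*Proof.* Draw $x_1,\dots,x_K$ independently from $\mathcal N(0,I_q)$. Let $\mathbf h(x)\in\mathbb R^J$, with $J=\binom{q+t}t-1$, list the normalized Hermite polynomials of degrees $1$ to $t$. Put $\tau=3^{-t}/4$.

For a unit vector $a$, the polynomial $f=\langle a,\mathbf h\rangle$ has mean $0$ and variance $1$. Hypercontractivity gives $\mathbb Ef^4\le9^t$, and Hölder's inequality then gives $\mathbb E|f|\ge3^{-t}$. Thus
$$2\tau\le\mathbb E\max(f,0)\le\tau+\Pr(f\ge\tau)^{1/2},$$
so $\Pr(f\ge\tau)\ge\tau^2$.

By the $\varepsilon$-net theorem [27], $O((J+1)\tau^{-2}\ln(1/\tau))$ independent points meet every half-space of $\mathbb R^J$ of measure at least $\tau^2$, with probability at least $0.9$. For large $c_0$, each of the following events therefore has probability at least $0.9$.

- The convex hull of the $\mathbf h(x_k)$ contains the ball of radius $\tau$ centered at $0$.
- The mean $\overline{\mathbf h}$ of the $\mathbf h(x_k)$ has norm at most $\tau$, since $\mathbb E\|\overline{\mathbf h}\|^2=J/K$.
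- All $\|x_k-x_l\|^2$, $k\ne l$, are at least $q$, since $\Pr(\chi_q^2<q/2)\le e^{-q/16}$.

On their intersection, write $-\overline{\mathbf h}=\sum_k\theta_k\mathbf h(x_k)$ as a convex combination. The weights $1/(2K)+\theta_k/2$ define the required design. ∎
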